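# RIGIDITY OF LINEAR CONVEX UNDERESTIMATORS ON THE CUBE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The paper studies convex underestimators of the form Tf − g on the cube [−1,1]ⁿ, where T is an arbitrary linear operator and g is a fixed function. The αBB method (T is the identity) and the construction of Ouanes (T is multilinear interpolation) use the same quadratic g. Suppose that the rule is valid for all functions whose Hessian has spectral norm at most K, and that g nowhere exceeds this quadratic. We prove that for n ≥ 3 the rule coincides with αBB outside the corner simplices, which occupy at most a fraction 2ⁿ/n! of the cube. The dimension three and the exceptional set are both sharp. Without the condition on g, the quadratic term, whose maximum is Kn/2, still cannot be reduced by more than 13K/2 at any point. For the row-sum norm we prove that a rule whose lower bounds are never worse than those of αBB coincides with αBB outside an exponentially small part of the cube.

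**AMS Subject Classification:** 65K05, 90C26, 41A36

**Key Words:** global optimization, convex underestimator, αBB method, convexity preserving operator

## 1. Introduction

Branch and bound methods for the problem

$$(P)\qquad \min\{f(s): s\in H\},$$

where H is a box in Rⁿ and f is of class C², need a convex function lying below f. We take H = [−1,1]ⁿ. Any other box reduces to this one by scaling, the Hessian being then measured in the scaled variables. Put

$$q(s)=\sum_{i=1}^n(s_i+1)(1-s_i)=n-|s|^2 .$$

If K bounds the spectral norm of the Hessian, the αBB method [3] uses α_f = f − Kq/2. In [8], for n = 1, f is replaced in this formula by its linear interpolant. In [10] the two univariate underestimators are combined into one which is tighter than both. In [9] Ouanes proposes L_h f − Kq/2 for every n, where L_h f is the multilinear interpolant at the vertices and K bounds the row-sum norm of the Hessian. Other modifications of αBB are given in [2] and [11]. The difficulty of preserving convexity by particular multivariate operators is well known, see [1] and [5]. We know of no earlier result that limits all linear replacements of f.

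Three improvements of [9] suggest themselves: to use the smaller spectral norm, to replace L_h by a better linear operator, and to decrease the quadratic term. We show how far these can go together. For rules that are valid under the spectral bound we prove the following.

- If n ≥ 3 and the correction is at most Kq/2, then the operator is the identity and the correction equals Kq/2 on the cube with its corners cut off (Theorem 2.1). So no such rule can work from finitely many values, derivatives or integrals of f. For n ≤ 2 the vertex values suffice.
- Inside the corners αBB can be improved, and we find the largest possible improvement within a factor 2 (Theorem 2.2).
- Whatever the correction is elsewhere, at no point is it smaller than Kq/2 by more than an absolute constant times K (Theorem 2.3).

These theorems are proved in Section 2. Section 3 treats the lower bounds used in branch and bound, for the row-sum norm as well. Section 4 gives two examples. The first shows that the convexity theorem of [9] fails as stated for n = 3.

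## 2. Main Results

Let V = {−1,1}ⁿ. Let 𝓕 be the class of f ∈ C²(H) whose Hessian has spectral norm at most K > 0 on H. Let 𝓕ʳ ⊂ 𝓕 be the class defined in the same way by the row-sum norm max_i Σ_j |a_ij|.

A *linear scheme* on one of these classes is a rule φ_f = Tf − g such that φ_f is convex and φ_f ≤ f on H for every f in the class. Here T is a linear map from C²(H) to the real functions on H, and g is a real function on H. Both may depend on K and n. No positivity or continuity is assumed.

Taking f = 0 shows that g is concave and nonnegative. Put D_x f = Tf(x) − f(x). Applying φ_f ≤ f to positive and negative multiples of f gives

$$|D_xf|\le \frac{g(x)}{K}\max_H\|\nabla^2f\| ,\tag{2.1}$$

with the norm that defines the class. In particular T fixes affine functions. Define the *core*

$$C=\Big\{s\in H:\ \sum_{i=1}^n|s_i|\le n-2\Big\}.$$

Its complement is covered by the corner simplices Δ_v = {s ∈ H : ⟨v,s⟩ ≥ n−2}, v ∈ V. Each of them has relative volume 1/n!. In all proofs we normalize K = 1.

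**Theorem 2.1.** *Let n ≥ 3 and let φ_f = Tf − g be a linear scheme on 𝓕 with g ≤ Kq/2 on H. Then g = Kq/2 on C, and Tf = f on C for every f ∈ C²(H). In particular T has infinite rank.*

*Proof.* **Step 1: T preserves convexity.** The functions

$$f_0(s)=-\tfrac12|s|^2,\qquad f_v(s)=\tfrac12|s|^2-\tfrac1n\langle v,s\rangle^2\quad(v\in V)$$

belong to 𝓕, and f_0(±v) = f_v(±v) = −n/2. By convexity each of their underestimators is at most −n/2 at the origin. The mean of the f_v is −ρf_0, where ρ = 1 − 2/n > 0. Therefore

$$2^{-n}\sum_{v}\varphi_{f_v}(0)+\rho\,\varphi_{f_0}(0)=-(1+\rho)g(0)\ge-(1+\rho)\frac n2 ,$$

which forces φ_{f_0}(0) = −n/2. The convex function φ_{f_0} is at most −n/2 on V, hence on H. As it attains this value at the centre, it is constant.

If u ∈ C²(H) is convex, then f_0 + εu ∈ 𝓕 for small ε > 0, and its underestimator is −n/2 + εTu. Using also (2.1) and g = 0 on V, we obtain:

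(a) Tu is convex whenever u is convex on H;

(b) D_x vanishes on affine functions, and D_v = 0 for v ∈ V;

(c) D_x(|s|²) = q(x) − 2g(x) ≥ 0.

Let Z be the set of x ∈ H such that D_x p = 0 for all polynomials p. It contains V. Every polynomial is a difference of two polynomials that are convex on H. So Tp is continuous on the relative interior of each face of H, and Z is relatively closed there. If x = Σλ_j z_j is a convex combination of points of Z and the polynomial u is convex on H, then (a) gives

$$Tu(x)\le\sum_j\lambda_j u(z_j).\tag{2.2}$$

**Step 2: rules for finding points of Z.** On the affine functions vanishing at x define the bilinear form M_x(ℓ,ℓ′) = D_x(ℓℓ′). By (b) and (c),

$$\operatorname{tr}M_x=\sum_iD_x\big((s_i-x_i)^2\big)\ge0.\tag{2.3}$$

For an affine subspace L, let L⁰ be the space of affine functions vanishing on L. We say that L *carries* x if x ∈ conv(Z ∩ L). We say that L is *locked* at x if it carries x and D_x(ℓ²p) = 0 for all ℓ ∈ L⁰ and all polynomials p.

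*Rule A. Let L carry x and let ℓ ∈ L⁰. Then M_x(ℓ,ℓ) ≤ 0. If M_x = 0, then D_x(ℓᵏa) = 0 for every k ≥ 0 and every affine a.*

The first claim is (2.2) with u = ℓ². The second is clear for k ≤ 1. For k ≥ 2 put b = a − a(x), fix δ > 0, and consider

$$u=\pm\ell^ka+\delta b^2+A\ell^2 .$$

As a function of the two bounded variables (ℓ,b), it has a Hessian with diagonal entries 2A + O(1) and 2δ, and off-diagonal entry O(1). So u is convex on H for large A. Since M_x = 0, (2.2) gives ±D_x(ℓᵏa) ≤ δ Σλ_j b(z_j)². Now let δ → 0.

*Rule B. Put w(s) = 4n + |s|². If L carries x and D_x(ℓ²w) = 0 for all ℓ ∈ L⁰, then L is locked at x. In particular, if a polytope R has its vertices and one relative interior point in Z, then its affine hull is locked at every point of R.*

On H we have

$$\nabla^2(1/w)=-2w^{-2}I+8w^{-3}ss^{\top}\preceq-2nw^{-3}I .$$

So for a given polynomial p and small ε > 0, the functions 1/(w ± εp) are positive and concave on H. The function t²/h is jointly convex for h > 0 and nonincreasing in h. Hence ℓ²(w ± εp) is convex. By (2.2), D_x(ℓ²w) ± εD_x(ℓ²p) ≤ 0, which proves the first claim.

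For the second claim, let ℓ vanish on R. The convex function T(ℓ²w) is zero at the vertices of R and at a relative interior point. It is therefore zero on R.

*Rule C. If L₁ carries x, L₂ is locked at x, and L₁ ∩ L₂ = {x}, then x ∈ Z.*

Let ℓ₂ ∈ L₂⁰ and let a be affine with a(x) = 0. We have M_x(ℓ₂,ℓ₂) = 0. Applying (2.2) to (ℓ₂ + εa)², with points z_j ∈ L₂, gives 2εM_x(ℓ₂,a) ≤ O(ε²) for both signs of ε. Thus M_x(ℓ₂,a) = 0.

Every affine function vanishing at x has the form ℓ = ℓ₁ + ℓ₂ with ℓ_i ∈ L_i⁰. So M_x(ℓ,ℓ) = M_x(ℓ₁,ℓ₁) ≤ 0, and (2.3) gives M_x = 0.

Every polynomial is a linear combination of 1 and of products of elements of L₁⁰ and L₂⁰. By polarization and the locking of L₂, D_x vanishes on products with at least two factors from L₂⁰. Again by polarization, the other products are combinations of terms ℓ₁ᵏa, to which Rule A applies. This proves Rule C.

**Step 3: the centre of a three-dimensional face.** The hypotheses are invariant under the symmetries of H, so it suffices to treat the face F = {s ∈ H : s₄ = … = sₙ = 1}. We denote its points by their first three coordinates. Its centre c = (0,0,0) is carried by the four main diagonals L₁,…,L₄ of F, with directions d₁,…,d₄.

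Consider the functions s_i ± s_j (i < j ≤ 3) and s_k − 1 (k > 3). Each belongs to some L_m⁰, and each L_m⁰ is spanned by some of them. Writing M_c[ℓ] for M_c(ℓ,ℓ), we have

$$\operatorname{tr}M_c=\tfrac14\sum_{i<j\le3}\big(M_c[s_i+s_j]+M_c[s_i-s_j]\big)+\sum_{k>3}M_c[s_k-1].$$

By Rule A and (2.3), all terms are zero. On L_m⁰ the form M_c is negative semidefinite and vanishes on a spanning set, so it is zero there. A quadratic form vanishing on four distinct hyperplanes is zero. Hence M_c = 0.

Let P_k(ξ) = D_c(⟨ξ, s−c⟩ᵏ), a homogeneous polynomial of degree k in ξ. By Rule A, P_k and its gradient vanish on the four hyperplanes d_m^⊥. So P_k is divisible by Π_m⟨d_m,ξ⟩², and P_k = 0 for k < 8. Thus D_c vanishes on all polynomials of degree at most 4. By Rule B, L₂ is locked at c. By Rule C, c ∈ Z.

**Step 4: the edges of the octahedron.** By Rule B, the planes of the rectangles F ∩ {s_i = ±s_j} are locked at all points of these rectangles.

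The point e₁ = (1,0,0) lies in the rectangle s₂ = s₃. It is the midpoint of (1,1,−1) and (1,−1,1), so Rule C gives e₁ ∈ Z. In the same way all vertices of the octahedron O = conv{±e₁, ±e₂, ±e₃} are in Z.

The segment [e₁,e₂] crosses the rectangle s₁ = s₂ at its midpoint, which is therefore in Z. The same holds for the other edges of O. By Rule B, the line of each edge of O is locked along that edge. Also the plane of each square O ∩ {s_i = 0} is locked on that square.

Let B be the set of t ∈ [0,1] such that all signed permutations of (t, 1−t, 0) are in Z. Then 0, 1 ∈ B and B = 1 − B. We claim that

$$t\in B\ \Longrightarrow\ \frac1{2-t}\in B.\tag{2.4}$$

We may assume t < 1. The segment with ends (t, ±(1−t), 0) crosses the square O ∩ {s₂ = 0} at y = (t,0,0), so y ∈ Z. Next,

$$x=\Big(\frac1{2-t},\frac{1-t}{2-t},0\Big)=\frac1{2-t}\,y+\frac{1-t}{2-t}\,(1,1,0)$$

lies in the triangle with vertices y and (1,1,±1). The plane s₁ − (1−t)s₂ = t of this triangle meets the line of [e₁,e₂] only at x. Rule C gives x ∈ Z. The argument applies to all signed permutations, and (2.4) follows.

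A fraction a/b ∈ [1/2,1) is the image under (2.4) of (2a−b)/a, which has a smaller denominator. By induction and B = 1 − B, the set B contains all rationals of [0,1]. Since Z is closed in the relative interior of F, we get B = [0,1]. Thus Z contains all signed permutations of

$$(t,\,1-t,\,0,\,1,\dots,1),\qquad 0\le t\le1.\tag{2.5}$$

**Step 5: the core.** Let x ∈ C, let L be any hyperplane through x, and let z be a vertex of the polytope C ∩ L. Then C contains no two-dimensional disc centred at z.

If Σ|z_i| < n−2, at least three coordinates of z could be moved freely. So Σ(1−|z_i|) = 2. If three coordinates satisfied 0 < |z_i| < 1, they could be moved subject to one linear equation. So at most two do, and z has the form (2.5) up to a signed permutation.

Hence every hyperplane through x carries x. Rule A and (2.3) give first M_x = 0, and then D_x(ℓᵏ) = 0 for every affine ℓ vanishing at x. These powers span the polynomials, so x ∈ Z.

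Polynomials are dense in C²(H), so (2.1) gives D_x = 0. By (c), g(x) = q(x)/2. Finally, T has infinite rank because C has interior points. □

The next theorem shows that the set C ∪ V, on which φ_f = α_f, cannot be enlarged.

**Theorem 2.2.** *i) For every n there is a linear scheme φ\*_f = T\*f − g\* on 𝓕 such that φ\*_f ≥ α_f for all f ∈ 𝓕, and g\* < Kq/2 at every point outside C ∪ V. On the edges of H we have g\* = Kq/4.*

*ii) If n ≥ 3, every linear scheme on 𝓕 with g ≤ Kq/2 satisfies*

$$\varphi_f-\alpha_f\le2(\varphi_f^*-\alpha_f)\quad\text{on }H,\ \text{for all } f\in\mathcal F .$$

*Proof.* i) For v ∈ V let τ_v(s) = (n − ⟨v,s⟩)/2. This is half the ℓ¹ distance from s to v, and C = {s ∈ H : τ_v(s) ≥ 1 for all v}. If τ = τ_v(x) lies in (0,1), put

$$y=v+\frac{x-v}{\tau}\in H,\qquad S_vu(x)=(1-\tau)u(v)+\tau u(y).$$

At all other points put S_v u = u.

Let u be continuous and convex. Then S_v u is continuous and S_v u ≥ u. It is convex on Δ_v, being an affine function plus a perspective of u. On a segment crossing the hyperplane τ_v = 1, it is convex on both sides and touches u from above at the crossing point. So its left slope there is at most its right slope. Hence S_v u is convex on H.

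Let S be the product of all the S_v in some order. Then Su(x) = E u(Y), where the random point Y has mean x and arises from x by one random move, to v or to y, for each v. We claim that Y ∈ C ∪ V.

Vertices never move. After the step at v, the point is either a vertex or satisfies τ_v ≥ 1. It remains to see that a move from x to y preserves the inequality τ_{v′} ≥ 1 for v′ ≠ v. If v′ is adjacent to v, this holds because τ_{v′}(v) = 1 and y lies beyond x on the ray from v. Otherwise it follows from τ_v + τ_{v′} ≥ 2 and τ_v(y) = 1. The claim is proved.

Define

$$\varphi_f^*=\tfrac12(\alpha_f+S\alpha_f).$$

This function is convex and at least α_f. Since ∇²α_f ⪯ 2I,

$$S\alpha_f(x)-\alpha_f(x)\le E|Y-x|^2=E|Y|^2-|x|^2\le q(x),$$

so φ\*_f ≤ f. The correction is

$$g^*(x)=\tfrac14\big(q(x)+Sq(x)\big)=\tfrac12q(x)-\tfrac14E|Y-x|^2 .$$

Outside C ∪ V we have Y ≠ x. If x is on an edge, then Y ∈ V and Sq(x) = 0.

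ii) By convexity and Theorem 2.1, φ_f(x) ≤ Eφ_f(Y) = Eα_f(Y) = Sα_f(x). □

One could still hope for a large saving at some points, paid for by a larger correction at others. This is also impossible.

**Theorem 2.3.** *For every n, every linear scheme on 𝓕 satisfies*

$$g(x)\ge\frac K2\big(q(x)-13\big)\qquad\text{for all }x\in H .$$

*The number 13 cannot be replaced by one smaller than 1/2.*

*Proof.* The last statement follows from Theorem 2.2 at the midpoint of an edge.

For y in a cube [−1,1]ᵐ define

$$\eta(y)=\inf\big\{E|(I-P)(X-y)|^2+E|P(X'-y)|^2\big\},$$

where P runs over orthogonal projections, and X, X′ run over random vertices with mean y. Block diagonal projections show that η(y′,y″) ≤ η(y′) + η(y″).

Given y ∈ H and P, the function f(s) = |(I−P)(s−y)|² − ½|s−y|² has Hessian I − 2P, so ±f ∈ 𝓕. Since E|X−y|² = E|X′−y|² = q(y), we have

$$\varphi_f(y)\le E|(I-P)(X-y)|^2-\tfrac12q(y),\qquad \varphi_{-f}(y)\le E|P(X'-y)|^2-\tfrac12q(y).$$

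Adding these gives q(y) − 2g(y) ≤ η(y). Since g is concave,

$$q(x)-2g(x)\le\bar\eta(x):=\inf\big\{E|Y-x|^2+E\eta(Y)\big\},$$

where Y runs over finitely valued random points of the cube with mean x.

Let γ(m) be the supremum of η̄ over all cubes of dimension at most m, with γ(0) = 0. We prove that for positive integers k and r,

$$\gamma(m)\le\frac m{(2^k-1)^2}+\frac kr+\gamma\big(2^k(r-1)\big).\tag{2.6}$$

Put λ_j = 2^{j−1}/(2ᵏ−1) for j = 1,…,k. The sums Σ ±λ_j form a uniform grid of 2ᵏ points in [−1,1]. Round each coordinate of x at random to an adjacent grid point, preserving its mean. The total variance is at most the first term of (2.6).

Split an outcome as y = (y′,y″), where y′ consists of the coordinates whose value occurs at least r times. Then y″ has at most 2ᵏ(r−1) coordinates.

Write y′ = Σλ_j v_j with sign vectors v_j, equal coordinates receiving equal signs. Let X = v_j with probability λ_j, and let P project onto the span of the v_j. Then (I−P)(X−y′) = 0. The vectors in the range of P are constant on groups of at least r coordinates, so P_ii ≤ 1/r.

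Choose a random vertex z, with mean y′, of the polytope {z : |z_i| ≤ 1, Pz = Py′}. At most k of its coordinates differ from ±1. Round them independently to ±1, preserving means, and call the result X′. Then

$$E|P(X'-y')|^2=E\sum_iP_{ii}(1-z_i^2)\le k/r ,$$

so η(y′) ≤ k/r. Finally apply the definition of η̄ to y″. The variances of the two successive mean-preserving moves add, and (2.6) follows.

The choice k = 10, r = 1 gives γ(2²⁰) < 11.01. For j ≥ 5, the choice k = 3j, r = 2ʲ gives

$$\gamma(2^{5j})\le(3j+2)2^{-j}+\gamma(2^{5(j-1)}).$$

Since Σ_{j≥5}(3j+2)2^{−j} = 5/4, we get γ(m) < 13 for all m. □

### Notes and Comments

Theorem 2.1 fails for n ≤ 2, where L_h f − Kq/2 is a linear scheme of finite rank on 𝓕. Indeed it lies below f whenever all |f″_{s_i s_i}| ≤ K, by Theorem 2.1 of [9]. It is convex because the only mixed derivative of L_h f, present for n = 2, is a mean value of f″_{s₁s₂}.

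The bound on g cannot be imposed at the centre alone. The Taylor rule f(0) + ⟨∇f(0),s⟩ − Kn/2 is a linear scheme of finite rank with g(0) = Kq(0)/2.

Since (φ_f − α_f) + (φ_{−f} − α_{−f}) = Kq − 2g, Theorem 2.3 says that a gain over αBB for f is matched, up to 13K, by a loss for −f at the same point.

The proof that C ⊂ Z uses only (a), (b) and (c). So for n ≥ 3, a positive linear operator on the continuous functions on H that fixes affine functions and preserves convexity is the identity on C.

Testing an operator on quadratics goes back to Korovkin [7], although our operators need not be positive. Dense sets produced by intersecting segments in the plane are studied in [6]. The rounding of z in Theorem 2.3 is a standard device of discrepancy theory, see [4].

## 3. Consequences for Branch and Bound Algorithms

A branch and bound algorithm uses the number min_H φ_f. We ask whether a linear scheme can improve this number without ever making it worse, as it can for n = 1. Under this stronger requirement the class 𝓕ʳ of [9] can be treated too. Put d(x) = Σ_i(1−|x_i|).

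**Theorem 3.1.** *Let a linear scheme on 𝓕 or on 𝓕ʳ satisfy min_H φ_f ≥ min_H α_f for every f in its class. Then the following hold for every such f and every integer k ≥ 1.*

*i) φ_f ≥ α_f on H. If the class is 𝓕 and n ≥ 3, equality holds on C.*

*ii) If d(x) ≥ k+1, then φ_f(x) − α_f(x) ≤ Kn4^{−k}.*

*iii) If d(x) ≥ k+2 and max_i |x_i| ≤ 1 − 2^{1−k}, then φ_f(x) = α_f(x).*

*For n ≥ 12, equality therefore holds outside a fixed set of relative volume at most e^{−n/8} + 16n2^{−n/4}.*

*Proof.* i) Let a be the affine function tangent to α_f at x. Since T fixes affine functions, the hypothesis for f − a gives min(φ_f − a) ≥ min(α_f − a) = 0. So φ_f(x) ≥ α_f(x). Taking f = 0 gives g ≤ q/2, and Theorem 2.1 gives the second claim.

ii) For f_0 = −|s|²/2 we have −n/2 = α_{f_0} ≤ φ_{f_0} ≤ −n/2. Hence φ_f(x) − α_f(x) = D_x(f − f_0). Adding the same nonnegative quantity for −f gives

$$0\le\varphi_f(x)-\alpha_f(x)\le D_x(|s|^2).\tag{3.1}$$

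Let ℓ be one of the functions s_i or s_i ± s_j (i ≠ j), and put b_ℓ(x) = D_x(ℓ²). We write b_i when ℓ = s_i. Since f_0 + ℓ²/2 ∈ 𝓕ʳ, the function T(ℓ²) is convex, and b_ℓ is nonnegative and vanishes on V. For a finitely valued random Y ∈ H with mean x it follows that

$$0\le b_\ell(x)\le E\,b_\ell(Y)+\operatorname{Var}\ell(Y).\tag{3.2}$$

Fix the coordinates s₃,…,sₙ, and call a point of the resulting plane *good* if b₁ = b₂ = 0 there. Since b_{s₁+s₂} + b_{s₁−s₂} = 2b₁ + 2b₂, this is the same as b_{s₁+s₂} = b_{s₁−s₂} = 0. Applying (3.2) to the two diagonals of a square gives the following rule.

(\*) *If a square has good vertices, and its sides are parallel to the axes or to the directions (1,±1), then its centre is good.*

Let G_k be the uniform grid of step 2^{1−k} in [−1,1], so that G₀ = {−1,1}. We show by induction on k ≥ 0 that b_i(x) = 0 whenever x_i ∈ G_k and the vector y of the other coordinates satisfies d(y) ≥ k.

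For k = 0, apply (3.2) with Y ∈ V. Suppose the claim holds for k. The polytope {y : d(y) ≥ k+1} is the convex hull of the vectors with entries 0, ±1 and at least k+1 zeros. By (3.2) it suffices to treat such y, and we may take i = 1 and x₂ = 0.

In the plane through x, all points of G_k × G_k are good. By (\*), so are the centres of the cells. If x₁ ∈ G_{k+1}, then x is the midpoint of two good points with first coordinates x₁ and opposite second coordinates. So b₁(x) = 0, and the induction is complete.

If d(x) ≥ k+1, round x_i to G_k in (3.2). This gives b_i(x) ≤ 4^{−k}, and (3.1) proves ii).

iii) In the plane through x, the grid G_k × G_k, of step h = 2^{1−k}, is good. Suppose that a grid of step h′ filling [−r,r]² is good. Apply (\*) to the centres of its cells, and then to the midpoints of its interior sides. This shows that the grid of step h′/2 filling [−r+h′/2, r−h′/2]² is good.

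By iteration, all dyadic points of [−1+h, 1−h]² are good. Convex functions are continuous in the open square, so x is good. The same holds for every pair of coordinates, and (3.1) proves iii).

Finally take k = ⌊n/4⌋ − 2 and let x be uniformly distributed in H. Hoeffding's inequality gives Prob(d(x) < n/4) ≤ e^{−n/8}. The condition on max_i |x_i| fails with probability at most n2^{1−k} ≤ 16n2^{−n/4}. □

In particular, whenever α_f has a minimizer at one of these points of equality, the scheme returns exactly the αBB lower bound.

## 4. Examples

**Example 1.** Theorem 2.2 of [9] asserts that the multilinear underestimator is convex when K bounds the off-diagonal row sums of the Hessian. On [0,1]³ take

$$f(s)=-(s_1s_2+s_1s_3+s_2s_3)-\tfrac1{12}z^3,\qquad z=\max\{0,\ s_1+s_2-2s_3-1\}\in[0,1].$$

This function is of class C², and

$$-\nabla^2f=\begin{pmatrix}z/2&1+z/2&1-z\\1+z/2&z/2&1-z\\1-z&1-z&2z\end{pmatrix}.$$

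The entries are nonnegative and each row sums to 2, so K = 2 satisfies all the conditions of [9]. The multilinear interpolant of z³ is s₁s₂(1−s₃). On the main diagonal the underestimator is therefore

$$L_hf(t,t,t)-3t(1-t)=-3t-\tfrac1{12}t^2(1-t),$$

which is strictly concave for 0 ≤ t < 1/3. The last step of the proof in [9] replaces a sum of maxima by the maximum of the sum.

**Example 2.** Let H = [−1,1]³, K = 1 and f(s) = −s₂ − s₃, whose minimum is −2. Then α_f = ½|s − (0,1,1)|² − 5/2, so the αBB bound with this K is −5/2.

The proof of Theorem 2.2 shows that Sα_f is the largest convex function equal to α_f on C ∪ V. Hence φ\*_f has the symmetries of f, and it has a minimizer of the form (0, 1−t, 1−t).

For t ≥ 1/2 its value there is at least −5/2 + 1/4. For t ≤ 1/2, the point Y equals (0,½,½) with probability 2t and (±1,1,1) otherwise. This gives

$$\varphi_f^*(0,1-t,1-t)=-\tfrac52+\tfrac14-\tfrac t4+\tfrac{t^2}2 .$$

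The minimum is attained at t = 1/4, and the lower bound rises to −73/32.

## 5. Conclusion

Under a spectral bound on the Hessian, a linear scheme of finite rank with correction at most Kq/2 exists on the cube exactly when n ≤ 2. For n ≥ 3, every linear scheme with such a correction is the αBB scheme on the core, and the possible gain in the corners is known within a factor 2. With an arbitrary correction, the largest possible saving on the quadratic term lies between K/4 and 13K/2 in every dimension.

For the row-sum norm we have proved rigidity only for schemes that are never worse than αBB. Whether the condition g ≤ Kq/2 suffices there is left open. Rules that depend nonlinearly on f, for instance through a full interval Hessian, are not covered by these results.
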